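# A Polynomial-Time Approximation Scheme for Multi-Period Content Promotion with Diminishing Returns When Earlier Is Better

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** In each of $T$ time windows, a platform selects at most $K$ pieces of content and divides user attention among them, while new content is released and promoted content spreads by sharing. Lin et al. (2022) give a $(1-1/e)$-approximation for one window under their online Bass model and treat longer horizons by re-solving. We optimize over the whole horizon, with release dates and rewards known and the plan fixed in advance. **Methodology:** We assume that rewards are given by a value oracle, have diminishing returns, and do not fall when promotion is moved earlier. Our algorithm records future commitments in small random counters and solves the resulting Markov decision process. **Results:** For any fixed number of user segments and any $K$, we obtain a randomized polynomial-time approximation scheme. The assumptions hold for Bass, independent cascade and linear threshold diffusion on every network when promoted clicks arrive as Poisson processes. A variant covers the undiscounted discrete recursion of Lin et al. In the oracle model, a $(1-\epsilon)$-approximation requires $T^{\Omega(1/\epsilon)}$ queries. For one segment and $K=1$, our scheme matches this exponent up to a factor $O(\log(1/\epsilon))$. **Managerial Implications:** Under these assumptions, network structure, scheduled releases and candidate limits do not force a constant-factor loss, although planning one window at a time can lose half of the reward. The scheme establishes what is computable; its running time is not practical.

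*Key words:* Online Content, Diffusion, Promotion Optimization, Submodular Welfare, Approximation Schemes

## 1. Introduction

Content platforms promote in two stages. They select a small candidate set and then divide their promotion bandwidth among its members. Lin et al. (2022) formalize this as the candidate generation and promotion (CGP) problem, in which a click also brings further clicks through sharing. Their guarantee concerns one window, a homogeneous population and a fixed corpus. Their experiments concern the longer problem that a platform faces, in which the candidate set changes from window to window. Solving each window optimally does not solve that problem.

**Example 1 (The cost of planning one window at a time).** There are two windows and $K=1$. Let $x_t$ be the share of attention that an item receives in window $t$. An evergreen item earns $(1+\eta)\min\{1,x_1+x_2\}$ for a small $\eta>0$, and a news item earns $\min\{1,x_1\}$. Window-by-window optimization promotes the evergreen item first and earns $1+\eta$. The opposite order earns $2+\eta$.

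With $K=1$, the multi-period problem assigns windows to items with submodular valuations. In general such problems are hard to approximate beyond $1-1/e$ (Khot et al. 2008). This leads to our research question:

> *Can a platform compute a nearly optimal plan for the whole horizon when candidate sets rotate, content is released over time, and diffusion takes place on an arbitrary network?*

The answer is yes when the releases are known and promotion is directed at a fixed number of user segments. Diffusion has a property that general submodular valuations lack: a click obtained earlier has at least as long to spread. All items therefore rank the windows after their release in the same order. We show that this property and diminishing returns suffice.

The difficulty is that an item can combine promotion on about $\log T$ time scales, and the scales of items with different release dates overlap. A dynamic program must remember how much capacity it has promised on each scale. For polynomial running time it can afford only a constant number of bits per scale, which is too coarse to register a small promise. We register small promises at random. Each coin is tossed *after* the decision it records, so that the optimizer cannot select plans whose load happens to be undercounted.

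### 1.1. Contribution and Organization

- **An approximation scheme for multi-period CGP.** Under the two properties above, with a value oracle and a fixed number of segments, we obtain $1-\epsilon$ times the optimum in expectation, in polynomial time for fixed $\epsilon$ and with no constraint violated (Theorem 1). We obtain the same ratio for the undiscounted recursion of Lin et al. (Theorem 2).
- **A tractable class of submodular welfare problems.** The core result (Theorem 3) allocates dated goods of a fixed number of types, with the same supply options at every date, to submodular bidders who have release dates and prefer earlier goods.
- **A lower bound on the running time.** In the oracle model, the exponent of $T$ must grow at least linearly in $1/\epsilon$, even for two items (Theorem 4).

Section 2 reviews related work, and Section 3 presents the diffusion models. Section 4 develops the scheme, Section 5 establishes its limits, and Section 6 concludes. Proofs are in Appendix A.

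## 2. Literature Review

The closest work is Lin et al. (2022), who extend the model of Bass (1969) to promotion and analyze a greedy algorithm for a single candidate set. Wang et al. (2026) characterize optimal dynamic traffic allocation among creators whose audiences follow Bass dynamics. Rizoiu and Xie (2017) compare early and late promotion of individual videos. On networks, Kempe et al. (2003) represent influence as a coverage function, an argument we use in Proposition 1. Du et al. (2017) and Lakhotia and Kempe (2019) give approximation algorithms for assigning several campaigns to individual users. We instead schedule promotion over time and direct it at segments.

A second stream concerns submodular welfare. The optimal ratio with value queries is $1-1/e$ (Vondrák 2008, Mirrokni et al. 2008). This gives $1-1/e$ for our problem with one segment and $K=1$, and we know of no better previous guarantee for that case. Our lower bound adapts the hidden-partition argument of Mirrokni et al.

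Our method also draws on approximation schemes. Reserving randomly shifted windows follows Hochbaum and Maass (1985). Dyadic decompositions of time are standard in scheduling with release dates (Bansal and Pruhs 2014, Armbruster et al. 2023), where the cost of a job depends only on its completion time. Random counters go back to Morris (1978). Lampis (2014) rounds the entries of dynamic programs at random and obtains tables of size $(\log n/\epsilon)^{O(w)}$ for $w$ stored numbers, which is superpolynomial when $w$ is logarithmic. We use a constant number of values per counter on all but constantly many scales, and accept that some counters are badly wrong. Lemma 4 bounds the total cost of these errors independently of the number of scales.

## 3. Diffusion Models

### 3.1. Promotion and Rewards

Write $[a,b]$ for the set of integers from $a$ to $b$. There are $T$ windows, $d$ user segments and a corpus $\mathcal V$ of $n$ items. Item $v$ is released at the start of window $r_v$. Its schedule is $\boldsymbol x_v=(x_{v,t,i})$, where $x_{v,t,i}\ge0$ is the intensity with which it is promoted to segment $i$ in window $t\in[r_v,T]$.

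Its reward $R_v(\boldsymbol x_v)\ge0$ is defined for all nonnegative schedules and is available through a value oracle. We make two assumptions.

**(A1) Diminishing returns.** If $\boldsymbol 0\le\boldsymbol x\le\boldsymbol y$ and $\boldsymbol z\ge\boldsymbol 0$, then $R_v(\boldsymbol x+\boldsymbol z)-R_v(\boldsymbol x)\ge R_v(\boldsymbol y+\boldsymbol z)-R_v(\boldsymbol y)$.

**(A2) Earlier is better.** If $\sum_{s\le t}x_{s,i}\ge\sum_{s\le t}y_{s,i}$ for all $t$ and $i$, then $R_v(\boldsymbol x)\ge R_v(\boldsymbol y)$.

Assumption (A2) includes monotonicity. We do not assume concavity.

### 3.2. Diffusion on a Network

Fix an item, and let window $t$ be the time interval $(t-1,t]$. At time $s$ in this window, promotion makes a user $u$ of segment $i$ click at Poisson rate $p_u(s)x_{t,i}$, independently across users. Here $p_u$ is bounded, nonnegative and nonincreasing.

Each ordered pair of users has a nonnegative, possibly infinite, sharing delay $\tau_{u'u}$. The delays may have any joint distribution independent of the clicks. User $u$ adopts at her first click or $\tau_{u'u}$ after some $u'$ adopts, whichever comes first. Initial adopters are allowed. The reward is the expected number of adopters by a given deadline. All these data may depend on the item.

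**Proposition 1 (Network diffusion).** *This reward satisfies (A1) and (A2).*

Independent exponential delays give the Bass model on any graph. Delays with decaying hazard rates describe a fading willingness to share. The independent cascade and linear threshold models arise by giving live edges delay one and all other edges infinite delay.

### 3.3. The Online Bass Model

In the undiscounted online Bass model (OBM) of Lin et al., there is one segment of $m$ users and each window has $L$ periods. In each period of window $t\ge r_v$, the number of adopters of item $v$ is updated by

$$A\ \mapsto\ A+\Big(p_vx_{v,t}+\frac{q_v}{m}A\Big)(m-A),\qquad p_v,q_v\ge0,\quad p_v+q_v\le1. \tag{1}$$

The initial value of $A$ is given, and the reward is its final value. Discreteness can violate (A2). With $p_v=L=1$ and no initial adopters, the schedule $(0,1)$ reaches everyone, while $(1/2,1/2)$ reaches three quarters of the market. We therefore treat this model separately.

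## 4. Optimizing Content Adoption over Time

### 4.1. Formulation of the Multi-Period Problem

The platform chooses a candidate set $V_t$ for each window and a schedule for each item:

$$
\begin{aligned}
\text{maximize}\quad&\sum_{v\in\mathcal V}R_v(\boldsymbol x_v)\\
\text{subject to}\quad&V_t\subseteq\{v:r_v\le t\},\quad |V_t|\le K&&\forall t,\\
&\textstyle\sum_v x_{v,t,i}\le1&&\forall t,i,\\
&0\le x_{v,t,i}\le\mathbb 1\{v\in V_t\}&&\forall v,t,i.
\end{aligned}\tag{2}
$$

We may assume $K\le n$. Throughout, $0<\epsilon\le1/2$, and running time counts arithmetic operations and oracle calls.

**Theorem 1 (Approximation scheme).** *Under (A1) and (A2), a randomized algorithm returns a feasible solution of (2) whose expected reward is at least $1-\epsilon$ times the optimum, in time*
$$n\,(KT/\epsilon)^{(d/\epsilon)^{O(d)}}.$$
*For $K=d=1$, the time is $n\,(T/\epsilon)^{O(\epsilon^{-1}\log\epsilon^{-1})}$. The ratio also holds for the incremental reward $\sum_v(R_v(\boldsymbol x_v)-R_v(\boldsymbol 0))$.*

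**Theorem 2 (Online Bass model).** *For the rewards defined by (1), a randomized algorithm returns a feasible solution of (2) whose expected reward is at least $1-\epsilon$ times the optimum, in time $nL\,(KT/\epsilon)^{\mathrm{poly}(1/\epsilon)}$.*

### 4.2. The Approximation Scheme

We first cut promotion into tokens and restrict each item to polynomially many requests. We then bound the cost of denying a requested token. Finally, we choose the requests by a Markov decision process.

#### 4.2.1. Reduction to Tokens

The *token problem* has a set $\Theta$ of $k$ types and a family $\mathcal P\subseteq\mathbb Z_+^\Theta$ of *patterns*. The family is closed downward and contains the unit vectors, and each pattern has coordinate sum at most $K$. Let $K_\theta$ be the largest $\theta$-coordinate of a pattern.

A *token* $(\theta,t)$ has type $\theta$ and date $t$. Item $v$ has a valuation $f_v$, given by an oracle, on multisets of tokens dated in $[r_v,T]$. We require $f_v(\emptyset)=0$ and the following.

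**(B1)** The marginal value of a token is nonnegative and does not increase as the multiset grows.

**(B2)** Replacing $(\theta,t)$ by $(\theta,t')$ with $r_v\le t'\le t$ does not lower the value.

An allocation $(S_v)$ is feasible if, in every window, the numbers of allocated tokens of each type form a pattern. Let $\mathrm{OPT}$ be the maximum of $\sum_vf_v(S_v)$. A *slot* is a unit of supply of a given type in a given window.

**Lemma 1 (Discretization).** *Assume (A1), (A2) and $R_v(\boldsymbol 0)=0$. For each integer $M\ge2$, there is a token problem with $k\le(M^2+1)^d$ whose feasible allocations give feasible solutions of (2) of equal value. Its optimum is at least $1-(d+1)/M$ times that of (2).*

**Theorem 3 (Token allocation).** *Under (B1) and (B2), Algorithm 1 returns a feasible allocation of expected value at least $(1-\epsilon)\mathrm{OPT}$ in time $n\,(kKT/\epsilon)^{O(k^2\epsilon^{-1}\log(k/\epsilon))}$.*

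#### 4.2.2. Profiles

Let $P$ be the smallest power of two with $P\ge9k/\epsilon$. By appending windows whose tokens are worthless, assume that $T\ge P$ is a power of two.

Draw an offset $j$ uniformly modulo $P$, and reserve the windows congruent to $j+1,\dots,j+4k$. Each type receives four of these residue classes, called its *base*, *shift*, *buffer* and *repair* windows. Each such window can supply $K_\theta$ slots of its type. All other windows are *ordinary*.

A *block* is a dyadic interval $[(a-1)2^l+1,a2^l]\subseteq[1,T]$. It is *long* if its length is at least $P$, and *short* otherwise. Block $I$ is *live at $t$* if
$$t\le\max I<t+4P|I|.$$
At most $4P$ blocks of each length are live at a time. Every block containing $t$ is live at $t$, and a live block stays live until it ends.

Let $G=\{a2^l: a\in[0,2P-1],\ l\in\mathbb Z_+\}\cap[0,KT]$. A *profile* for item $v$ is a multiset of tokens such that

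- each date is the last window of a block that is live at $r_v$, and
- for every $\theta$ and $t$, the number of $\theta$-tokens dated at most $t$ belongs to $G$.

We read a token $(\theta,s)$ in a profile as a request for a $\theta$-slot in $[r_v,s]$. To *book* the token is to choose one of the maximal blocks contained in $[r_v,s]$. These blocks partition that interval.

**Lemma 2 (Structured solution).**

*(i) Each item has at most $(2KT)^{6kP}$ profiles, and every block in which it can book is live at $r_v$.*

*(ii) For each offset, there are profiles $Q_v^*$, bookings of their tokens, and patterns in the ordinary and shift windows, such that every token has its own slot of its type inside its booked block. In expectation over the offset,*
$$\mathbb E\sum_vf_v(Q_v^*)\ge\Big(1-\frac{4k+1}{P}\Big)\mathrm{OPT}.$$

From now on the offset is fixed.

#### 4.2.3. Prices

Go through the base windows in order. In a base window $w$ of type $\theta$, hand out $K_\theta$ tokens one at a time, each to a released item with the largest marginal value. Let $g_w$ be the smallest of these gains, with $g_w=0$ if no item has been released. Let $B_v$ be the multiset that item $v$ receives in all base windows. Define

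$$\rho_{\theta,I}=\begin{cases}\min\{g_w: w\in I\text{ is a base window of type }\theta\}&\text{if $I$ is long},\\ \max_{v,\theta'} f_v(\{(\theta',r_v)\})&\text{if $I$ is short}.\end{cases}$$

**Lemma 3 (Prices).**

*(i) If $J\subseteq I$, then $\rho_{\theta,I}\le\rho_{\theta,J}$.*

*(ii) If $I\subseteq[r_v,s]$, then adding $(\theta,s)$ to a multiset containing $B_v$ raises $f_v$ by at most $\rho_{\theta,I}$.*

*(iii) Take any set of slots with at most $K_\theta$ of type $\theta$ per window, and attach to each slot a long block containing its window. The corresponding prices sum to at most $P\cdot\mathrm{OPT}$.*

#### 4.2.4. Planning with Random Counters

Put $\delta=P^{-3}$. Each pair $(\theta,I)$ has a counter, initially zero, that moves in steps of

$$\Delta_{\theta,I}=\begin{cases}\lceil\delta K_\theta|I|\rceil&\text{if $I$ is long},\\1&\text{if $I$ is short}.\end{cases}$$

Its cap is the smallest multiple of $\Delta_{\theta,I}$ that is at least $2K_\theta|I|$. The *planning process* performs the following steps for $t=1,\dots,T$. Every random move uses a fresh coin, tossed after the choice that triggers it.

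**(a) Booking.** For each item with $r_v=t$, choose a profile $Q_v$ and collect $f_v(B_v+Q_v)$. Book its tokens one at a time. Booking a $\theta$-token in $I$ raises that counter by $\Delta_{\theta,I}$ with probability $1/\Delta_{\theta,I}$. An increment that would exceed the cap is *written off* instead.

**(b) Service.** Unless $t$ is a base or repair window, choose a pattern. Each of its slots in turn either stays idle or *serves* a block $I\ni t$ whose counter for the slot's type $\theta$ is positive. A service lowers that counter by $\Delta_{\theta,I}$ with probability $1/\Delta_{\theta,I}$.

**(c) Expiry.** Write off the remaining values of all counters whose blocks end at $t$.

Each unit written off from $(\theta,I)$ costs $2\rho_{\theta,I}$. This is a finite Markov decision process, and only counters of live blocks need to be stored. Let $\Phi$ be its optimal expected reward net of costs.

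**Algorithm 1: Token allocation**

1. Draw the offset. Compute the multisets $B_v$ and the prices.
2. Solve the planning process by backward induction.
3. Simulate an optimal policy once. Let $\pi_{\theta,I}$ be the total amount written off from $(\theta,I)$.
4. The *real* slots are those of the chosen patterns, together with $K_\theta$ slots in each repair window of type $\theta$. Give each block $I$ a further $\pi_{\theta,I}$ *dummy* slots of type $\theta$.
5. Process the blocks by increasing length. Match as many tokens booked in $I$ as possible to unused slots of their type, using real slots in $I$ and dummy slots of blocks $J\subseteq I$.
6. Give item $v$ the multiset $B_v$ and the real slots matched to its tokens.

The output is always feasible. Each window lies in $1+\log_2T$ blocks, so a union bound over counter errors would not give a useful guarantee. The next lemma avoids it: the cost that an error imposes on larger blocks decays geometrically.

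**Lemma 4 (Errors do not accumulate across scales).** *Fix $\theta$. Let $e_J$, for long blocks $J$, be random variables with $\mathbb E[e_Je_{J'}]=0$ for $J\ne J'$ and $\mathbb E[e_J^2]\le\delta K_\theta|J|\nu_J$. With all sums taken over long blocks,*
$$\sum_I\rho_{\theta,I}\,\mathbb E\Big(\sum_{J\subseteq I}e_J-\frac{K_\theta|I|}{P}\Big)_+\le\frac{\delta P}{2}\sum_J\rho_{\theta,J}\,\nu_J.$$

We apply it twice. The buffer windows absorb the errors made in following the structured solution. The repair windows absorb those made by the optimal policy.

**Lemma 5 (Value of the planning process).** $\Phi\ge\sum_vf_v(Q_v^*)-3\,\mathrm{OPT}/P$.

**Lemma 6 (Value of the output).** *The output of Algorithm 1 has expected value at least $\Phi-\mathrm{OPT}/P$.*

Theorems 1–3 follow from these lemmas, as shown in Appendix A.2.

**Remark 1 (Estimated rewards).** Network rewards are usually estimated by simulation. Suppose every oracle answer is within $\zeta$ of the truth. Add $2\zeta$ to each computed $g_w$ and $5\zeta$ to the price of short blocks. Lemma 3 then holds with $\mathrm{OPT}+4\zeta KT$ in part (iii), and the reward of any policy is misjudged by at most $n\zeta$. The guarantee therefore loses only an additive $O(\zeta(n+KT))$.

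## 5. Limits of Approximation

The exponent in Theorem 1 must depend on $\epsilon$.

**Theorem 4 (Query lower bound).** *Let $\epsilon\le1/200$, $T\ge\epsilon^{-4}$, $K\in\{1,2\}$ and $d=1$, with two items released in window 1. Any randomized algorithm that attains $1-\epsilon$ times the optimum in expectation, for all oracle rewards satisfying (A1) and (A2), makes at least $\frac19T^{1/(12800\epsilon)}-2$ queries in the worst case.*

Neither (A2) nor the bound on $d$ can simply be dropped. For every $\epsilon>0$, it is NP-hard to approximate maximum welfare with explicit coverage valuations within $1-1/e+\epsilon$ (Khot et al. 2008). Use the multilinear extensions of those valuations as rewards, with arguments truncated at one. They satisfy (A1) and can be evaluated in polynomial time. Problem (2) then has the same optimum as the welfare problem in two cases:

- the goods are windows and $K=d=1$, in which case (A2) may fail;
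- the goods are segments, $T=1$ and $K=n$, in which case (A2) holds.

## 6. Conclusion

With diminishing returns, a preference for earlier promotion and a fixed number of segments, multi-period candidate generation and promotion admits a randomized polynomial-time approximation scheme in the value-oracle model. The network enters only through evaluations of the reward.

Several questions remain. Our plans are fixed in advance and use known release dates, so the results do not cover policies that react to observed cascades or unannounced uploads. The upper and lower bounds on the exponent nearly match only for $K=d=1$. Finally, Theorem 4 concerns general oracles, and particular diffusion models may admit much faster schemes.

## Appendix A: Proofs

### A.1. Proofs in Section 3

*Proof of Proposition 1:* Condition on the delays. Let $\operatorname{dist}$ be the resulting shortest-path distance and $\bar t$ the deadline. Consider a user $u$ who is not reached from the initial adopters by time $\bar t$. She adopts by then exactly when some $u'$ clicks at a time $s$ with $s+\operatorname{dist}(u',u)\le\bar t$. This has probability $1-\exp(-\sum_{t,i}c_{t,i}x_{t,i})$, where
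$$c_{t,i}=\sum_{u'\text{ in segment }i}\int_{t-1}^tp_{u'}(s)\,\mathbb 1\{s+\operatorname{dist}(u',u)\le\bar t\}\,ds.$$
These coefficients are nonnegative, which gives (A1). They are nonincreasing in $t$, which gives (A2) by summation by parts. Both properties are preserved by sums and expectations. $\square$

### A.2. Proofs in Section 4

We use two standard consequences of (B1) and (B2).

*Sampling.* If a random sub-multiset $S'$ of $S$ retains each token with probability at least $\alpha$, then
$$\mathbb Ef_v(S')\ge\alpha f_v(S).\tag{3}$$
Indeed, order the tokens of $S$ and write both values as sums of successive marginals. A retained token contributes at least as much to $S'$ as to $S$.

*Domination.* Say that $S$ *dominates* $S'$ if, for all $\theta$ and $t$, it has at least as many $\theta$-tokens dated at most $t$. Then the $j$th earliest $\theta$-token of $S$ is no later than that of $S'$, so $f_v(S)\ge f_v(S')$.

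*Proof of Lemma 1:* Let $\Lambda=\min\{M^2,MK\}$. The types are the nonzero vectors $\theta\in[0,\Lambda]^d$. Token $(\theta,t)$ represents the intensities $\theta/(MK)$ in window $t$. A pattern is any collection of at most $K$ types whose sum is at most $MK$ in every coordinate. Let $f_v(S)$ be $R_v$ evaluated at the total intensity of $S$. Then (B1) and (B2) hold, and feasible allocations give feasible solutions of (2).

Conversely, let $\boldsymbol x$ be optimal for (2), and put $y_{v,t,i}=\lceil(M-1)Kx_{v,t,i}\rceil$. At most $K$ items are promoted in a window, so
$$\sum_vy_{v,t,i}\le(M-1)K+K=MK.$$
Monotonicity and (A1) give $R_v(\boldsymbol y_v/(MK))\ge R_v((1-1/M)\boldsymbol x_v)\ge(1-1/M)R_v(\boldsymbol x_v)$.

Split each vector $(y_{v,t,i})_i$ into $\lceil\max_iy_{v,t,i}/\Lambda\rceil$ tokens. If $K\le M$, this creates at most $K$ tokens per window. Otherwise it creates at most $K+dMK/M^2=K(1+d/M)$. In each window with more than $K$ tokens, retain a uniformly random set of $K$. The result is feasible, and each token survives with probability at least $1-d/M$. Apply (3). $\square$

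*Proof of Lemma 2:* (i) There are at most $4P(1+\log_2T)$ permitted dates, and $|G|\le2P(1+\log_2KT)$. A profile is determined by $k$ nondecreasing maps from these dates to $G$. There are at most $2^{a+b}$ nondecreasing maps between ordered sets of sizes $a$ and $b$, which gives the count.

Let $r=r_v$ and $s=\max I_0$, where $I_0$ is live at $r$. Let $I$ be a maximal block in $[r,s]$. If $|I|\ge|I_0|$, then $\max I\le s<r+4P|I|$. Otherwise $s$ is a multiple of $2|I|$, so the parent block of $I$ does not extend past $s$. By maximality it starts before $r$, and $\max I<r+2|I|$. In both cases $I$ is live at $r$.

(ii) We modify an optimal allocation in three steps.

*Step 1: vacate the reserved windows.* Delete all tokens in reserved windows, and call the result $(S_v)$. By (3), its expected value is at least $(1-4k/P)\mathrm{OPT}$. As supply, take one slot for each remaining token, in that token's window, and $K_\theta$ slots in each shift window of type $\theta$.

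*Step 2: round the dates.* Consider a token of $S_v$ dated $t$, and put $r=r_v$. Let $l\ge0$ be the least integer with $t-r<4P2^l$, and put $t^-=2^l\lfloor t/2^l\rfloor$. If $l=0$, then $t^-=t$. Otherwise $t-t^-<2^l\le(t-r)/(2P)$, and hence $t^--r\ge(t-r)/2$. In both cases $t^-$ ends a block of length $2^l$ that is live at $r$, and
$$t-t^-\le(t^--r)/P.\tag{4}$$
Replace each date $t$ by $t^-$ to obtain $S_v^-$. By (B2), $f_v(S_v^-)\ge f_v(S_v)$.

We claim that these tokens can be matched to distinct slots of their types, each within its interval $[r_v,t^-]$. Since the permitted windows form intervals, it suffices to check Hall's condition for each type $\theta$ and each interval $[t_1,t_2]$, of length $\ell$.

By (4), a token whose interval lies in $[t_1,t_2]$ had its original date in $[t_1,t_2+\lfloor\ell/P\rfloor]$. Those originally dated in $[t_1,t_2]$ are no more numerous than the ordinary slots there. The others number at most $K_\theta\lfloor\ell/P\rfloor$, and $[t_1,t_2]$ contains at least that many shift slots of type $\theta$. This proves the claim.

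*Step 3: round the counts.* For every $\theta$ and $t$, round the number $N$ of $\theta$-tokens of $S_v^-$ dated at most $t$ down to $G$. The rounded counts define a profile $Q_v^*$. Since $S_v^-$ dominates $Q_v^*$, each token $(\theta,s)$ of $Q_v^*$ inherits its own slot in $[r_v,s]$. Book it in the maximal block containing that slot.

Rounding lowers $N$ by at most $\lfloor N/P\rfloor$. Indeed, it is exact for $N<2P$, and it loses less than $2^l$ when $P2^l\le N<2P2^l$. Now number the tokens of each type in $S_v^-$ by date, and delete those in one uniformly random residue class modulo $P$. This deletes at least $\lfloor N/P\rfloor$ of the first $N$, so $Q_v^*$ dominates the remainder. By (3), $f_v(Q_v^*)\ge(1-1/P)f_v(S_v^-)$. Combining the three steps gives (ii). $\square$

*Proof of Lemma 3:* By (B1) and (B2), the price of short blocks bounds every marginal value, and hence every $g_w$. This gives (ii) for short blocks. Together with the definition of the long prices as minima, it also gives (i).

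For long $I$, let $w\in I$ attain the minimum defining $\rho_{\theta,I}$. Then $r_v\le w\le s$. At the greedy step with gain $g_w$, item $v$ was eligible and held a sub-multiset of $B_v$. Its marginal value for $(\theta,w)$ at any multiset containing $B_v$ is therefore at most $g_w$. By (B2), the same holds for $(\theta,s)$.

For (iii), consider a $\theta$-slot and the block $F$ of length $P$ containing its window. The attached long block contains $F$. Its price is thus at most $g_w$, where $w$ is the base window of type $\theta$ in $F$. At most $PK_\theta$ slots are charged to this $w$. Writing $\theta(w)$ for the type of $w$, the total is at most
$$P\sum_wK_{\theta(w)}g_w\le P\sum_vf_v(B_v)\le P\cdot\mathrm{OPT},$$
because $(B_v)$ is feasible. $\square$

*Proof of Lemma 4:* We have $(y-c)_+\le y^2/(4c)$ for all real $y$ and all $c>0$. By orthogonality, the left-hand side is at most
$$\sum_I\rho_{\theta,I}\frac{P}{4K_\theta|I|}\sum_{J\subseteq I}\delta K_\theta|J|\nu_J=\frac{\delta P}{4}\sum_J\nu_J\sum_{I\supseteq J}\rho_{\theta,I}\frac{|J|}{|I|}.$$
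By Lemma 3(i), the inner sum is at most $\rho_{\theta,J}(1+\frac12+\frac14+\cdots)=2\rho_{\theta,J}$. $\square$

*Proof of Lemma 5:* Consider the following policy. It uses the profiles, bookings and patterns of Lemma 2, and it supplies $K_\theta$ slots in each buffer window of type $\theta$. Each slot serves the shortest block that contains its window and has a positive counter for its type, if there is one. The policy collects at least $\sum_vf_v(Q_v^*)$. We bound its costs.

Fix $\theta$ and omit it from the subscripts of $\rho$ and $\Delta$. Let $a_J$ be the number of $\theta$-tokens booked in $J$, so that $a_J\le K_\theta|J|$. The total $Y_J$ of the counter's increments, including those written off, is $\Delta_J$ times a binomial variable with parameters $a_J$ and $1/\Delta_J$. It has mean $a_J$ and variance $(\Delta_J-1)a_J$.

*Write-offs at the cap.* There are none for short blocks. For long $J$, we have $\Delta_J-1\le\delta K_\theta|J|$, so their expectation is at most
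$$\mathbb E(Y_J-a_J-K_\theta|J|)_+\le\frac{(\Delta_J-1)a_J}{4K_\theta|J|}\le\frac{\delta a_J}{4}.\tag{5}$$

*Write-offs at expiry.* Draw in advance an infinite sequence of service coins for each block. Let $Z_J$ be the number of these coins needed for $Y_J/\Delta_J$ successes. The $Z_J$ are independent, with
$$\mathbb EZ_J=a_J,\qquad\operatorname{Var}Z_J=\mathbb E[Y_J/\Delta_J]\,\Delta_J(\Delta_J-1)+\operatorname{Var}Y_J=2(\Delta_J-1)a_J.$$
All bookings in $J$ precede all services of $J$, and $Z_J$ services suffice to empty its counter.

Let $U_J$ be the number of further services that would be needed to empty the counter when $J$ expires. The unused coins are independent of the observed history, and each success takes $\Delta_J$ trials on average. Hence $\mathbb EU_J$ equals the expected write-off at expiry.

Suppose $U_I>0$. Then the counter of $I$ is positive at every service step in $I$, so every $\theta$-slot in $I$ serves a block $J\subseteq I$. The number of these slots is therefore at most $\sum_{J\subseteq I}Z_J-U_I$. By Lemma 2(ii), it is at least $\sum_{J\subseteq I}a_J$, plus $K_\theta|I|/P$ buffer slots when $I$ is long.

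Put $e_J=Z_J-a_J$, which vanishes for short $J$. We conclude that $U_I=0$ for short $I$, and that for long $I$
$$U_I\le\Big(\sum_{J\subseteq I}e_J-\frac{K_\theta|I|}{P}\Big)_+.$$

Apply Lemma 4 with $\nu_J=2a_J$, add (5), and sum over types. The expected cost is at most
$$2\Big(\delta P+\frac\delta4\Big)\sum_\theta\sum_{J\text{ long}}\rho_{\theta,J}\,a_{\theta,J}.$$
Each booked token has its own slot in its block, so Lemma 3(iii) bounds the double sum by $P\cdot\mathrm{OPT}$. The cost is thus at most $3\delta P^2\,\mathrm{OPT}=3\,\mathrm{OPT}/P$. $\square$

*Proof of Lemma 6:* Let $\Pi=\mathbb E\sum_{\theta,J}\rho_{\theta,J}\pi_{\theta,J}$. Then
$$\Phi=\mathbb E\sum_vf_v(B_v+Q_v)-2\Pi.\tag{6}$$

Fix $\theta$ and again omit it. Let $a_J$ and $b_J$ be the random numbers of bookings and services of $J$, and put $e_J=a_J-b_J-\pi_J$. The amount $\pi_J$ equals the sum of all increments, including those written off, minus the sum of all decrements.

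Thus each booking contributes $1-\Delta_J\xi$ to $e_J$, and each service contributes $-(1-\Delta_J\xi)$, where $\xi$ is that step's Bernoulli coin of mean $1/\Delta_J$. Given the past and the current choice, this contribution has mean zero and variance $\Delta_J-1$. The number of steps is bounded, and each step affects one counter. Orthogonality of martingale differences gives
$$\mathbb Ee_J=0,\qquad\mathbb E[e_Je_{J'}]=0\quad(J\ne J'),$$
$$\mathbb Ee_J^2=(\Delta_J-1)\,\mathbb E[a_J+b_J]=(\Delta_J-1)\,\mathbb E[2b_J+\pi_J].$$
In particular, $e_J=0$ for short $J$.

Let $u_I$ be the number of $\theta$-tokens booked in $I$ that Step 5 leaves unmatched. If $u_I>0$, then all real slots in $I$ and all dummy slots of blocks $J\subseteq I$ have been used by tokens booked in blocks contained in $I$. These slots number at least $\sum_{J\subseteq I}(b_J+\pi_J)$, plus $K_\theta|I|/P$ repair slots when $I$ is long. Hence $u_I=0$ for short $I$, and for long $I$
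$$u_I\le\Big(\sum_{J\subseteq I}e_J-\frac{K_\theta|I|}{P}\Big)_+.$$
Apply Lemma 4 with $\nu_J=\mathbb E[2b_J+\pi_J]$, and apply Lemma 3(iii) to the slots that served long blocks. Summing over types,
$$\mathbb E\sum_{\theta,I}\rho_{\theta,I}u_{\theta,I}\le\frac{\delta P}{2}\big(2P\cdot\mathrm{OPT}+\Pi\big)\le\frac{\mathrm{OPT}}P+\Pi.\tag{7}$$

The output is obtained from the multisets $B_v+Q_v$ by three operations.

- Delete the unmatched tokens. By Lemma 3(ii), the expected loss is bounded by (7).
- Delete the tokens matched to dummy slots. A token using a dummy slot of $J$ was booked in some $I\supseteq J$, so deleting it loses at most $\rho_{\theta,I}\le\rho_{\theta,J}$. The expected loss is at most $\Pi$.
- Move each remaining token of $Q_v$ to its real slot. The slot lies between $r_v$ and the token's date, so by (B2) nothing is lost.

The total expected loss is at most $2\Pi+\mathrm{OPT}/P$. Equation (6) completes the proof. $\square$

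*Proof of Theorem 3:* Combine Lemmas 2, 5 and 6 and average over the offset. The expected value is at least $(1-(4k+5)/P)\mathrm{OPT}\ge(1-\epsilon)\mathrm{OPT}$.

At any time there are at most $4kP(1+\log_2T)$ live long counters, each with at most $2P^3+1$ values. There are at most $4kP\log_2P$ live short counters, each with at most $KP+1$ values. Since $T\ge P$, the counters have $(KT)^{O(kP\log P)}$ joint values.

Otherwise the state records only the current window or item, the profile or pattern being processed, and the position within it. There are at most $(2KT)^{6kP}$ profiles, each with at most $kKT$ tokens, and at most $(K+1)^k$ patterns. Backward induction therefore takes time $n(KT)^{O(kP\log P)}$, which also covers the other steps. Accounting for the padding of $T$ gives the stated bound. $\square$

*Proof of Theorem 1:* Subtract $R_v(\boldsymbol 0)$ from $R_v$. Apply Lemma 1 with $M=\lceil2(d+1)/\epsilon\rceil$, and then Theorem 3 with accuracy $\epsilon/2$. Adding back the nonnegative constants preserves the ratio. If $K=d=1$, monotonicity lets us give each window entirely to its candidate, so (2) is itself a token problem with $k=1$. $\square$

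*Proof of Theorem 2:* We replace (1) by a surrogate that satisfies (B2) except in the last few windows.

*Step 1: rigid windows.* Call the last $W$ windows and their tokens *rigid*. Theorem 3 remains true if (B2) is assumed only for nonrigid tokens, with the running time multiplied by $(K+1)^{O(kW)}$.

To see this, apply the construction, including the padding, to the nonrigid windows only. Let a profile also contain any multiset of rigid tokens dated at least $r_v$, with at most $K$ of each type per window. Store in the state the exact totals of rigid tokens by type and window, and forbid choices for which these totals are not patterns. Items released in rigid windows choose purely rigid profiles in a final stage. Rigid tokens are not booked and are delivered as chosen. In Lemma 2, keep the optimal allocation's rigid tokens unchanged. No proof then moves or deletes a rigid token, so the same bounds hold.

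*Step 2: the surrogate.* Put $M=\lceil10/\epsilon\rceil$, $\beta=1-1/M$ and $W=\lceil M\ln M\rceil$. If $T\le W$, all windows are rigid. The token types are the sizes
$$\frac{j}{MK}\quad(1\le j\le\min\{M^2,MK\})\qquad\text{and}\qquad\frac{j}{2M^2}\quad(1\le j\le2M^2).$$
A pattern has at most $K$ tokens, of total size at most one.

Fix an item. In terms of the nonadopter fraction $y=1-A/m$, recursion (1) reads
$$y\mapsto y(1-q+qy-px_t).\tag{8}$$
For $0\le x_t\le1$, this map is nondecreasing in $y\ge0$ and nonincreasing in $x_t$. Given a multiset $S$, let $S_t$ be the sizes of its tokens dated $t$. The surrogate $\hat y$ has the same initial value as $y$. In each period of a nonrigid window it follows
$$\hat y\mapsto\hat y(1-q+q\hat y)\prod_{\theta\in S_t}(1-p\theta).\tag{9}$$
In a rigid window it follows (8) with $x_t=\min\{1,\sum_{\theta\in S_t}\theta\}$. Let $\hat A(S)$ be the final value of $m(1-\hat y)$, and put $f(S)=\hat A(S)-\hat A(\emptyset)$.

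To check (B1), consider the nonnegative, nonincreasing functions of $S$ whose marginals are nondecreasing. This class is closed under sums. It is also closed under products, because the marginal of $gh$ for a token $a$ is
$$g(S+a)\,[h(S+a)-h(S)]+h(S)\,[g(S+a)-g(S)].$$
It contains the nonnegative constants, $\prod_{S_t}(1-p\theta)$ and $1-q-p\min\{1,\sum_{S_t}\theta\}$. By induction it contains $\hat y$, which gives (B1).

To check (B2), treat the product in (9) as a separate variable for each period. By induction, $\hat y$ is a nonnegative combination of monomials whose exponents are at least one and nonincreasing in the period index. The total exponents of successive nonrigid windows are then nonincreasing as well. Moving a nonrigid token earlier thus cannot raise $\hat y$ at the end of the nonrigid windows, nor, by monotonicity of (8), afterward.

For a feasible allocation, put $x_t=\sum_{S_t}\theta$. Then
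$$1-q+qy-px_t\le(1-q+qy)(1-px_t)\le(1-q+qy)\prod_{S_t}(1-p\theta).$$
The true reward of the resulting plan is therefore at least its surrogate reward.

*Step 3: the surrogate optimum.* Let $\boldsymbol x$ be optimal for (2). If $x_{v,t}\le1/M$, round $\beta x_{v,t}$ up to a multiple of $1/(MK)$ and split it as in Lemma 1. Otherwise, round $\beta x_{v,t}$ down to a multiple of $1/(2M^2)$ and use one token. Each window then has total size at most one and at most $K(1+1/M)$ tokens. For each item,
$$\sum_{S_t}\theta\ge\beta^2x_t,\qquad\prod_{S_t}(1-p\theta)\le1-p\beta^2x_t.\tag{10}$$
In the first case, this follows from $e^{-z}\le1-z(1-z)$ with $z=p\beta x_t\le1/M$. In the second, the rounding loses at most $1/(2M^2)\le\beta x_t/M$.

Let $y'$ follow (8) under the schedule $\beta^3\boldsymbol x$. In a nonrigid period that starts with $\hat y\le y'$ and $q(1-y')\le1/M$, inequality (10) bounds the next value of $\hat y$ by
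$$y'(1-q+qy')(1-p\beta^2x_t)\le y'(1-q+qy'-p\beta^3x_t).$$
So $\hat y\le y'$ is preserved. By (10), it is also preserved in rigid periods.

Hence either $\hat y\le y'$ at the end, or there is a first nonrigid period that starts with $q(1-y')>1/M$. In the latter case, $q(1-\hat y)>1/M$ from that period onward. At least $W$ periods remain, and each multiplies $\hat y$ by at most $\beta$. The final value of $\hat y$ is then at most $\beta^W\le1/M$, so $\hat A\ge\beta m$. In both cases $\hat A\ge\beta R(\beta^3\boldsymbol x)$.

Under the schedule $\lambda\boldsymbol x$ with $0\le\lambda\le1$, the solution of (8) is a nonnegative, nonincreasing and convex function of $\lambda$, since sums and products preserve these properties. Thus $R(\beta^3\boldsymbol x)\ge\beta^3R(\boldsymbol x)$.

Finally, retain a uniformly random set of $K$ tokens in each window that has more. By (3), some feasible allocation has total surrogate reward at least $\beta^5$ times the optimum of (2). Step 1 with accuracy $\epsilon/2$ gives the ratio $(1-\epsilon/2)\beta^5\ge1-\epsilon$. There are at most $3M^2$ types, and evaluating $\hat A(S)$ takes $O(LT+|S|)$ operations, which gives the running time. $\square$

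### A.3. Proofs in Section 5

*Proof of Theorem 4:* Put $\eta=100\epsilon\le1/2$ and $D=\lfloor\ln T/(4\eta)\rfloor$. Divide the first windows into $D$ consecutive groups, of lengths $\ell_1=1$ and $\ell_{j+1}=\lceil\ell_j/(1-\eta)\rceil$. They fit, because $\ell_j\le(1-\eta)^{-j}/\eta$ and so
$$\sum_{j\le D}\ell_j\le\eta^{-2}(1-\eta)^{-D}\le\eta^{-2}e^{2\eta D}\le T.$$

For a schedule $\boldsymbol x$, let $z_j$ be its average over group $j$, and let $\bar z_j=\min\{z_j,1\}$. For $\sigma\in\{-1,1\}^D$, define
$$\mu=\frac1D\sum_j\bar z_j,\qquad\omega=\frac1D\sum_j\sigma_j\bar z_j,\qquad\phi(\omega)=\big(|\omega|-\tfrac14\big)_+^2.$$
Both items have the reward
$$R^\sigma(\boldsymbol x)=(1-\eta)\sum_jz_j+\eta\sum_j\bar z_j-\frac{\eta D}4\big(\mu^2-\phi(\omega)\big).$$
Let $R^0$ be the same function with $\phi$ replaced by zero.

*The assumptions hold.* The right derivative of $R^\sigma$ in $z_j$ is
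$$1-\eta+\eta\,\mathbb 1\{z_j<1\}\Big(1-\frac{2\mu-\sigma_j\phi'(\omega)}4\Big).$$
The function $\phi'$ is 2-Lipschitz and $|\phi'(\omega)|\le2|\omega|\le2\mu$. Hence $2\mu-\sigma_j\phi'(\omega)$ lies between $0$ and $4$ and is nondecreasing in every $z_i$. The derivative is therefore nonincreasing in $\boldsymbol z$, which gives (A1).

The marginal reward per unit of intensity in group $j$ lies between $(1-\eta)/\ell_j$ and $1/\ell_j$, and it is zero after the last group. Moves within a group change nothing, and $(1-\eta)/\ell_j\ge1/\ell_{j+1}$. Thus neither adding intensity nor moving it earlier lowers the reward, which gives (A2). The same arguments apply to $R^0$.

*The gap.* On feasible plans, $z_j=\bar z_j$ and the two items satisfy $\mu_1+\mu_2\le1$. The optimum is at most $D$. A plan with $|\omega|\le1/4$ for both items earns
$$D\sum_{v=1,2}\Big(\mu_v-\frac{\eta\mu_v^2}4\Big)\le D\Big(1-\frac\eta8\Big).$$

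Now give the groups with $\sigma_j=1$ entirely to the first item and the others to the second. This is feasible for $K=1$, and it has $|\omega_v|=\mu_v$ and $\mu_1+\mu_2=1$. We always have $\mu^2-\phi(\mu)\le\mu/2$, and $\mu^2-\phi(\mu)=\mu/2-1/16$ for $\mu\ge1/4$. This plan therefore earns at least $D(1-7\eta/64)$. Consequently, every plan with both $|\omega_v|\le1/4$ earns at most $1-\eta/64$ times the optimum.

*Indistinguishability.* Suppose the algorithm makes at most $N\le e^{D/32}/8-2$ queries. Fix its coins and run it on $R^0$. Its queries and its two output schedules do not depend on $\sigma$.

For uniformly random $\sigma$, Hoeffding's inequality gives $\Pr(|\omega|>1/4)\le2e^{-D/32}$ at each of these at most $N+2$ schedules. With probability at least $3/4$, all of them have $|\omega|\le1/4$. In that event the run on $R^\sigma$ is identical and has ratio at most $1-\eta/64$.

Hence, for some $\sigma$, the expected ratio is at most $1-3\eta/256<1-\epsilon$. A successful algorithm must therefore make more than $e^{D/32}/8-2\ge\frac19T^{1/(12800\epsilon)}-2$ queries. $\square$
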